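# Fast Agnostic Learning of Totally Positive Tensors Using Mean-Field Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a nearly linear time agnostic learner for multivariate totally positive (MTP₂) distributions on $[n]^d$, for every fixed $d$. Given $N$ samples from an *arbitrary* distribution, it runs in expected time $N\operatorname{polylog}(nN)$. Its expected $\ell_1$ error is at most a constant times the distance to the MTP₂ class, plus a statistical term that is optimal up to logarithmic factors. Two results lie behind the algorithm. One is an aggregation rule that competes in $\ell_1$ with exponentially many tree-structured estimates at polylogarithmic cost per sample. The other states that every MTP₂ tensor is close to a small tree of blockwise mean-field approximations. Accuracy $\varepsilon$ therefore costs $\tilde O(n/\varepsilon^{(d+3)/2})$ samples and time, although the tensor has $n^d$ entries.

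## 1 Introduction

The joint distribution of $d$ ordinal variables with $n$ levels is a non-negative tensor, and estimating it without assumptions takes on the order of $n^d$ samples. A classical assumption that needs no parametric form is *multivariate total positivity of order two* (MTP₂) [15]:
$$p(x)\,p(y)\le p(x\wedge y)\,p(x\vee y)\qquad\text{for all }x,y,$$
where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. It appears in graphical models [10] and, under the name of affiliation, in auction theory [16]. The closest work on estimation is that of Hütter, Mao, Rigollet and Robeva [14], who treat $d=2$ by maximizing a constrained likelihood over all $n^2$ entries. Their Hellinger rate is nearly optimal when the entries have comparable size. However, their guarantee requires at least $1/\min_x p(x)\ge n^2$ samples and a correctly specified model.

For several other structured classes, one algorithm is at once nearly sample-optimal, nearly linear in time, and *agnostic*, meaning that it tolerates misspecification up to a constant factor. Examples are univariate piecewise polynomials [1] and multidimensional histograms [8]. These methods do not reach MTP₂ tensors, since even a product distribution can need on the order of $n^d$ constant pieces. General hypothesis selection [2, 6, 7] is agnostic, but it reads a list of candidates, and here that list would be exponentially long in $n$.

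We show that all three properties can be achieved for the entire MTP₂ class, in every fixed dimension and with zero entries allowed. Our algorithm has expected error
$$9^d\cdot\mathrm{opt}+\tilde O\big((n/N)^{2/(d+3)}\big)$$
and expected running time $\tilde O(N)$, where $\mathrm{opt}$ is the $\ell_1$ distance from the sampled distribution to the class (Theorem 1). The exponent cannot be improved even with unlimited computation. When the model is correct, polynomial-time post-processing makes the output itself MTP₂.

The basic operation replaces a contiguous subtensor by a product of its marginals. Ghalamkari and Sugiyama [13] used this blockwise *mean-field approximation* for Tucker rank reduction. We alternate it with splitting into boxes, as in sum-product networks [12]. The difficulty is to choose the boxes, because the sample is too sparse for the empirical $\ell_1$ error of a block to be informative. We instead let the candidate trees play a symmetric zero-sum game whose payoffs can be estimated from single points.

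Our results have three limitations. The logarithmic factors have exponents that grow exponentially with $d$. The nearly linear time estimate need not be MTP₂. Finally, the guarantee is a worst-case bound over the whole class, and [14] obtains a faster rate on the subclass of nearly uniform matrices.

## 2 The Proposed Learning Algorithm

We call the algorithm *mean-field tree aggregation* (MTA).

### 2.1 Problem setup and notation

Fix $d\ge2$. By padding with zeros, assume that $n\ge2$ is a power of two, and put $\ell=1+\log_2n$. We write $a\lesssim b$ if $a\le C(\log 2nN)^Cb$ for a constant $C$ depending only on $d$. Arithmetic operations, $\exp$, $\log$ and uniform random numbers have unit cost.

A *box* $D=\prod_iD_i$ is a product of integer intervals, and $\operatorname{len}(D)=\sum_i|D_i|$. An interval is *dyadic* if it arises from $[n]$ by repeated halving, and a box is dyadic if its sides are. A partition of a box is *recursive* if it arises by repeatedly cutting one box in two along one mode. A recursive partition of a dyadic box is *dyadic* if every cut is a halving. A *grid* is a product of interval partitions, and it is dyadic if all its intervals are.

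A *tensor* $p$ is a non-negative function on a box. We write $|p|$ for its mass, $\|\cdot\|$ for the $\ell_1$ norm, $p_D$ for its restriction to $D$, and $p_D^A$ for the marginal of $p_D$ on the set of modes $A$. A *bipartition* $(A,B)$ divides the modes into two non-empty sets. The corresponding mean-field approximation is
$$\mathrm{MF}_A(p)=p^A\otimes p^B/|p|,\qquad \mathrm{MF}_A(0)=0.$$

The learner receives $d$ independent batches of $N$ samples from a distribution $p$ on $[n]^d$. We define
$$\mathrm{opt}=\inf_r\|p-r\|,\qquad \varepsilon_{n,N}=\min\big\{1,\ (n/N)^{2/(d+3)},\ (n^d/N)^{1/2}\big\},$$
where $r$ ranges over MTP₂ distributions.

### 2.2 The MTA algorithm

MTA calls itself on marginals of subtensors. We therefore define it for a tensor $p$ of any order $k\le d$ on a dyadic box $\Omega$, with $|p|\le1$. A sample from $p$ equals $x$ with probability $p(x)$ and is *blank* with probability $1-|p|$. Blanking the points outside $D$ and projecting the others gives samples from $p_D^A$.

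Let $\hat p$ be the counts of batch 1 divided by $N$. All calls share one learning rate $\eta>0$. If $k=1$, MTA returns $\hat p$. Otherwise it performs two steps.

**Step 1 (candidates).** A *label* $\xi=(D,A)$ consists of a dyadic box $D\subseteq\Omega$ and a bipartition $(A,B)$. Let $u$ and $v$ be the outputs of MTA on $p_D^A$ and $p_D^B$. Put
$$g_\xi=u\otimes v/|\hat p_D|$$
on $D$, and $g_\xi=0$ elsewhere. If $\hat p_D=0$, put $g_\xi=0$ and make no call. Every point of $\Omega$ is covered by the same number $\kappa\le(2\ell)^d$ of labels. Let $\nu=\sum_\xi g_\xi$.

**Step 2 (aggregation).** A *tree* $T$ is grown from $\Omega$. At each box, we either halve a side of length greater than one and continue in both halves, or stop and choose a bipartition. The leaves of $T$ are thus labels, and we put $g_T=\sum_{\xi\in T}g_\xi$. Let $w_1$ be the law of $T$ when every choice is uniform among the available options.

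In round $t$, let $X_t$ be the $t$th sample of batch $k$, and draw an auxiliary sample $Y_t$ from $\nu/\kappa$. With $s=\operatorname{sgn}(g_T-g_{T'})$, define
$$\psi_t(T,T')=s(Y_t)\,\frac{\kappa\,(g_T+g_{T'})(Y_t)}{2\nu(Y_t)}-s(X_t),\tag{1}$$
where a term with a blank sample is zero. Update the weights by
$$w_{t+1}(T)\propto w_t(T)\,e^{-\eta\psi_t(T)},\qquad \psi_t(T)=\mathbb E_{T'\sim w_t}\psi_t(T,T').\tag{2}$$
The output is $q=\mathbb E_{T\sim w_\tau}g_T$, for an independent uniform $\tau\in[N]$.

By induction on $k$, we have $|g_{(D,A)}|=|\hat p_D|$ and $|q|=|\nu|/\kappa=|\hat p|$. Hence $Y_t$ is well defined, and the outermost call returns a probability distribution. The trees are never enumerated.

**Proposition 1 (cost).** *MTA can be implemented with $\lesssim N$ expected operations. Afterwards, evaluating an entry of $q$ or drawing a sample from $q$ takes $\lesssim1$ operations.*

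## 3 Theoretical Analysis of MTA

We first bound the error of MTA for arbitrary tensors, and then specialize the bound to MTP₂ tensors. All proofs appear in Appendix A.

### 3.1 Aggregation as a symmetric game

The payoff (1) is antisymmetric, so $w_t$ scores zero against itself. Low regret then means that no fixed tree does much better than the mixture. Write $\lambda=1/(\eta N)$, and let $|T|$ be the number of leaves of $T$.

**Proposition 2 (aggregation).** *Conditionally on Step 1, every tree $T$ satisfies*
$$\mathbb E\|q-p\|\le3\|g_T-p\|+4(d+1)\lambda|T|+2\eta\big(\kappa^2|\hat p|+|p|\big).$$

**Relationship to hypothesis selection.** The expectation of (1) is a symmetrized Scheffé statistic [4, 7], and (2) is the multiplicative-weights method for games [11]. The recursion that sums over trees follows context-tree weighting [18] and optional Pólya trees [19]. As in [5], we visit only occupied dyadic boxes. The auxiliary sample $Y_t$ lets these tools work together: it replaces the integral in the Scheffé statistic by a quantity that involves only the boxes containing one point.

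### 3.2 Oracle inequality for mean-field trees

The following quantity charges a tensor for its mean-field errors, and for the lengths of the vectors left at the end of the recursion.

**Definition 1 (tree cost).** Let $r$ be a tensor on a dyadic box $\Omega$. If its order is one, put $\Phi(r)=\lambda|\Omega|$. Otherwise put
$$\Phi(r)=\min_{\mathcal D}\sum_{D\in\mathcal D}\min_{(A,B)}\Big[\|r_D-\mathrm{MF}_A(r_D)\|+\Phi(r_D^A)+\Phi(r_D^B)\Big],$$
where $\mathcal D$ ranges over dyadic partitions of $\Omega$.

**Proposition 3 (oracle inequality).** *For all tensors $p,r$ of order $k\le d$ on $\Omega$ with $|p|\le1$, the output of MTA on $p$ satisfies*
$$\mathbb E\|q-r\|\le a_k\|p-r\|+b_k\big(\ell^{2d}\eta|p|+\Phi(r)\big),$$
*where $a_k=(3\cdot9^{k-1}-1)/2$ and $b_k$ depends only on $k$ and $d$.*

### 3.3 Tame boxes of totally positive tensors

Put $\Lambda=d^2\log(n^dN^2)$. Let $\mathcal M$ be the class of MTP₂ tensors of order at most $d$ and mass at most one whose non-zero entries are at least $e^{-\Lambda}$. Marginals of MTP₂ tensors are MTP₂ [15]. Hence $\mathcal M$ is closed under marginalization, and clearly also under restriction to boxes.

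The support of an MTP₂ tensor $r$ is a *sublattice*, that is, it is closed under $\wedge$ and $\vee$. Suppose that the support of $r_D$ is a product $L_A\times L_B$, and let $h=\log r$ there. For $a\le a'$ in $L_A$ and $b\le b'$ in $L_B$, total positivity gives
$$\theta(a,a';b,b'):=h(a',b')-h(a',b)-h(a,b')+h(a,b)\ge0.$$
This quantity is additive along chains in either pair of arguments, so it cannot decrease when either pair is widened. If a box $c\subseteq D$ meets the support, let $\underline c$ and $\overline c$ be the least and greatest support points in $c$, and put
$$\theta(c)=\theta(\underline c_A,\overline c_A;\underline c_B,\overline c_B).$$

**Definition 2 (tame box).** A box $D$ is *tame* for $r$ if $r_D=0$, or if for some bipartition the support of $r_D$ is a product and $\theta(D)\le1$.

Sub-boxes of a tame box are tame with the same bipartition. Different boxes may need different bipartitions.

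**Proposition 4 (tame partition).** *Let $r\in\mathcal M$ have order at least two on a dyadic box $\Omega$. Then $\Omega$ has a dyadic partition into tame boxes $D$ with $\sum_D\operatorname{len}(D)\lesssim\operatorname{len}(\Omega)$.*

On a tame box, the blockwise mean-field approximation is accurate to second order, although the entries need not be smooth.

**Proposition 5 (second-order accuracy).** *Let $D$ be a dyadic box that is tame for $r\in\mathcal M$ with bipartition $(A,B)$, and let $J\ge K\ge1$. Every dyadic grid on $D$ with at most $J$ intervals per mode is refined by a dyadic grid $\mathcal G_D$ with at most $J\ell$ intervals per mode such that*
$$\sum_{c\in\mathcal G_D}\|r_c-\mathrm{MF}_A(r_c)\|\le3d^2|r_D|/K^2.$$

### 3.4 Derivation of the learning guarantee

We apply the last two propositions recursively. Allowing a prescribed grid lets all cells of a slab share one inductive bound, which gives the exponent $k-1$ below.

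**Proposition 6 (tree cost under MTP₂).** *Let $r\in\mathcal M$ have order $k$ on a dyadic box $\Omega$, and let $J\ge K\ge1$. For every dyadic grid $\mathcal G$ on $\Omega$ with at most $J$ intervals per mode,*
$$\sum_{c\in\mathcal G}\Phi(r_c)\lesssim |r|/K^2+\lambda\operatorname{len}(\Omega)\,J^{k-1}.$$

For $n\le N\le n^{d+4}$, we run MTA with $\eta=(n/N)^{2/(d+3)}$. For other $N$, we return $\hat p$.

**Theorem 1 (agnostic learning in nearly linear time).** *For every distribution $p$ on $[n]^d$, this procedure uses $dN$ samples and $\lesssim N$ expected operations. It returns a distribution $q$ with*
$$\mathbb E\|q-p\|\le9^d\,\mathrm{opt}+C(\log 2nN)^C\,\varepsilon_{n,N},$$
*where $C$ depends only on $d$.*

Assouad's method shows that speed and robustness cost at most logarithmic factors in the statistical term.

**Proposition 7 (lower bound).** *Every estimator based on $N$ samples has expected $\ell_1$ error at least $c_d\,\varepsilon_{n,N}$ on some MTP₂ distribution on $[n]^d$, where $c_d>0$ depends only on $d$.*

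**Corollary 1 (proper learning).** *If $p$ is MTP₂, then in time polynomial in $n^d$ and $N$ one can compute an MTP₂ distribution $\tilde q$ with $\mathbb E\|\tilde q-p\|\lesssim\varepsilon_{n,N}$.*

## 4 Conclusion

In every fixed dimension, MTP₂ distributions can be learned agnostically at a nearly optimal rate, in time nearly linear in the sample size. Total positivity enters only through the bound on the tree cost, so the algorithm also applies to other classes (Appendix B). We leave open whether the factor $9^d$ can be made independent of $d$, and whether an efficient learner can be proper and agnostic at once.

## A Proof of Propositions

### A.1 Auxiliary lemmas

**Lemma 1.** *Let $u,v,u',v'$ be tensors with $|u|=|v|=m$ and $|u'|=|v'|=m'$. With $0/0=0$,*
$$\|u\otimes v/m-u'\otimes v'/m'\|\le\tfrac32\big(\|u-u'\|+\|v-v'\|\big).$$

*Proof.* The case $mm'=0$ is immediate. Otherwise, passing through $u'\otimes v/m$ bounds the left side by
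$$\|u-u'\|+\|m'v/m-v'\|\le\|u-u'\|+|m-m'|+\|v-v'\|.$$
The middle term is at most each of the other two. ∎

The first part of the next lemma is a form of the pairwise description of sublattices in [17]. Write $\langle H\rangle$ for the sublattice generated by $H$, and $H_i$ for the projection of $H$ to mode $i$. Put $\varphi_{ij}(s)=\min\{y_j:y\in H,\ y_i\ge s\}$, with $\min\emptyset=\infty$.

**Lemma 2.**

*(a) The conditions $x_i\in H_i$ for all $i$, and $x_j\ge\varphi_{ij}(x_i)$ for all $i\ne j$, hold on $H$ and imply $x\in\langle H\rangle$. Moreover, $\langle H\rangle$ is generated by at most $d^2n$ points of $H$.*

*(b) If an MTP₂ distribution $r$ is at least $n^{-d}N^{-2}$ on $H$, then it is at least $e^{-\Lambda}$ on $\langle H\rangle$.*

*Proof.* (a) The conditions clearly hold on $H$. Given such an $x$, choose $y^{ii}\in H$ with $y^{ii}_i=x_i$. For $j\ne i$, choose $y^{ij}\in H$ attaining $\varphi_{ij}(x_i)$. The point $\bigwedge_jy^{ij}$ is at most $x$ and agrees with $x$ in mode $i$. Hence $x=\bigvee_i\bigwedge_jy^{ij}$. One witness for each triple $(i,j,x_i)$ suffices.

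(b) By distributivity, each point of $\langle H\rangle$ is a meet of joins of points of $H$. Since there are $d$ coordinates, each meet and each join needs at most $d$ terms. As $r\le1$, both $r(x\wedge y)$ and $r(x\vee y)$ are at least $r(x)r(y)$. ∎

**Lemma 3.** *Every recursive partition of a dyadic box is refined by a dyadic partition that divides each of its boxes into at most $(2\ell)^d$ pieces.*

*Proof.* Follow the cuts in order. To imitate a cut of a box in mode $i$, repeatedly halve in mode $i$ those pieces of the box that straddle the cut. By induction, each piece is a product of maximal dyadic subintervals of the sides of its current box. An interval has at most $2\ell$ such subintervals. ∎

### A.2 Proof of Proposition 1

Let $w_t(\xi)$ be the probability that $T\sim w_t$ has the leaf $\xi$. The value $g_T(x)$ depends only on the leaf covering $x$. Thus $\psi_t(T)=\sum_{\xi\in T}\psi_t(\xi)$, where $\psi_t(\xi)=0$ unless $\xi$ covers $X_t$ or $Y_t$. The non-zero terms are determined by the probabilities $w_t(\xi')$ and the values of $g_{\xi'}$ at these two points, for the at most $2\kappa$ labels $\xi'$ covering them.

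Maintain $z(\xi)=\exp(-\eta\sum_{t'<t}\psi_{t'}(\xi))$ and
$$Z(D)=\frac1{o(D)}\Big(\sum_Az(D,A)+\sum_{i:|D_i|>1}Z(D^{i,-})\,Z(D^{i,+})\Big).\tag{3}$$
Here $o(D)$ is the number of options at $D$, and $D^{i,\pm}$ are its halves in mode $i$. All values start at one, and we store only updated values, in a search tree. A round changes only boxes containing $X_t$ or $Y_t$. We update these from the smallest upwards.

Expanding (3) shows that $w_t$ grows a tree by choosing each option with probability proportional to its term. Every ancestor of a box containing $x$ also contains $x$. One downward pass through these at most $\ell^d$ boxes therefore gives $w_t(\xi)$ for all labels covering $x$.

It follows that $q(x)=\sum_\xi w_\tau(\xi)g_\xi(x)$ and $\nu(x)$ can be evaluated with $\lesssim1$ operations and lower-order evaluations. To sample from $q/|q|$:

1. Pick a uniform non-blank point $x$ of batch 1.
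2. Pick a label $\xi$ covering $x$ with probability $w_\tau(\xi)$.
3. Sample the two normalized factors of $g_\xi$ independently.

This is correct because $|g_{(D,A)}|=|\hat p_D|$. Choosing the covering label uniformly samples from $\nu/|\nu|$ instead. The recursion has depth at most $d$, so each query costs $\lesssim1$.

Each call receives only its non-blank samples, together with their indices. Rounds with two blanks are skipped. The rounds with non-blank $Y_t$ are generated by geometric gaps, and their expected number is $N|\hat p|$. A call with $m\ge1$ non-blank samples thus performs $\lesssim m$ expected operations of its own. It passes each sample to at most $2\kappa$ calls. Summing over the at most $d$ levels proves the claim. ∎

### A.3 Proof of Proposition 2

Step 1 uses only batches $1,\dots,k-1$, so it is independent of the $X_t$. For real numbers $a,b,y$,
$$\operatorname{sgn}(a-b)\Big(\frac{a+b}2-y\Big)=\operatorname{sgn}(a-b)(a-y)-\frac{|a-b|}2\le\frac32|a-y|-\frac12|b-y|.$$
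Given the past, the expectation of (1) is the sum over $x$ of the left side, with $a=g_T(x)$, $b=g_{T'}(x)$ and $y=p(x)$. Put $q_t=\mathbb E_{T'\sim w_t}g_{T'}$. Convexity of the norm gives
$$\mathbb E\,\psi_t(T)\le\tfrac32\|g_T-p\|-\tfrac12\mathbb E\|q_t-p\|.\tag{4}$$

Since $g_T\le\nu$ for every tree, we have $|\psi_t(T)|\le B_t$, where
$$B_t=\kappa\,\mathbf 1[Y_t\text{ is not blank}]+\mathbf 1[X_t\text{ is not blank}].$$
Note that $\mathbb EB_t^2\le2\kappa^2|\hat p|+2|p|$. Antisymmetry gives $\mathbb E_{T\sim w_t}\psi_t(T)=0$ for every outcome of $(X_t,Y_t)$. By Hoeffding's lemma, the normalizing constant in (2) is at most $\exp(\eta^2B_t^2/2)$. Since $w_{N+1}(T)\le1$,
$$-\eta\sum_{t=1}^N\psi_t(T)\le\log\frac1{w_1(T)}+\frac{\eta^2}2\sum_{t=1}^NB_t^2.$$
The tree has fewer than $2|T|$ nodes, each with at most $2^{d+1}$ options. Hence $\log(1/w_1(T))\le2(d+1)|T|$. Take expectations, apply (4), and divide by $\eta N/2$. ∎

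### A.4 Proof of Proposition 3

We use induction on $k$, taking $b_k\ge1$ non-decreasing. For $k=1$,
$$\mathbb E\|\hat p-p\|\le\sum_x\sqrt{p(x)/N}\le\sqrt{|\Omega||p|/N}\le\eta|p|+\lambda|\Omega|,$$
and the triangle inequality gives the claim.

For $k\ge2$, let $T$ be a tree attaining $\Phi(r)$. It does not depend on the data. For a leaf $\xi=(D,A)$ with factors $u,v$, Lemma 1 gives
$$\|g_\xi-r_D\|\le\|r_D-\mathrm{MF}_A(r_D)\|+\tfrac32\big(\|u-r_D^A\|+\|v-r_D^B\|\big).$$
A skipped call would have returned zero, so the induction hypothesis applies to $u$ and $v$ without conditioning. Marginalization does not increase $\ell_1$ distances. Summing over the leaves, we obtain
$$\mathbb E\|g_T-r\|\le3a_{k-1}\|p-r\|+3b_{k-1}\big(\ell^{2d}\eta|p|+\Phi(r)\big).$$

Every tree cost is at least $\lambda$, so $\lambda|T|\le\Phi(r)$. Also $\mathbb E|\hat p|=|p|$. Proposition 2 and the triangle inequality yield
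$$\mathbb E\|q-r\|\le3\,\mathbb E\|g_T-r\|+4\|p-r\|+4(d+1)\Phi(r)+4\kappa^2\eta|p|.$$
This proves the claim, since $a_k=9a_{k-1}+4$ and $\kappa\le(2\ell)^d$. ∎

### A.5 Proof of Proposition 4

**Making the support a product.** Apply Lemma 2(a) to the support $L$ of $r$. It describes $L$ by conditions on single coordinates and by fewer than $d^2$ *constraints* $x_j\ge\varphi_{ij}(x_i)$, with each $\varphi_{ij}$ non-decreasing. Call a constraint *active* on a box if its truth value is not constant there.

We claim that a box $D$ of length $m$ with $j$ active constraints has a recursive partition, of total length at most
$$m\,y^j,\qquad y=1+2^d\lceil\log_2m\rceil,$$
into boxes on which the support is empty or a product across some bipartition. We use induction on $m+j$.

View the active constraints as edges between modes. If this graph is disconnected, take $A$ to be one component. Then $L\cap D$ is empty or a product, and no cut is needed.

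Otherwise choose a spanning tree of active constraints. For a constraint $x_{i'}\ge\varphi_{ii'}(x_i)$, we can merge the ordered sets $D_i$ and $D_{i'}$ into one list so that $s\in D_i$ precedes $t\in D_{i'}$ exactly when $t\ge\varphi_{ii'}(s)$. Insert the modes one at a time along the spanning tree. This gives one ordering of all $m$ elements of $\bigsqcup_iD_i$ that agrees with the list of every tree edge.

Cut this ordering in the middle. Each side of $D$ splits into a lower and an upper interval, possibly empty, giving at most $2^d$ boxes.

- The all-lower and all-upper boxes have total length at most $m$, and each has length at most $\lceil m/2\rceil$.
- In every other box, some tree edge joins a lower side to an upper side. Its constraint is no longer active.

Inactive constraints stay inactive. By induction, the total length is at most
$$m(y-2^d)^j+2^dm\,y^{j-1}\le m\,y^j,$$
which proves the claim.

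**Bounding the interaction.** Consider a resulting box $D$ with non-empty support $L_A\times L_B$. On $L_A$, put
$$f_1=h(\cdot,\overline D_B),\qquad f_0=h(\cdot,\underline D_B),\qquad G=f_1-f_0.$$
Both $f_0$ and $f_1$ are supermodular with values in $[-\Lambda,0]$, and $G$ is non-decreasing.

Call a pair $v\le u$ in $L_A$ *steep* if $G(u)-G(v)>1$. Its *separators* are the pairs $(i,t)$ with $v_i\le t<u_i$, each representing a cut between $t$ and $t+1$ in mode $i$. If a grid uses a separator of every steep pair, all its cells are tame, because $\theta(c)\le G(\overline c_A)-G(\underline c_A)$.

Place the axes side by side on a line. Each separator set is then a union of at most $d$ intervals. Alon [3] proved that a finite family of such sets, with no $M+1$ pairwise disjoint members, can be pierced by $2d^2M$ points. We show that one may take $M=2^dm^{2^d}$ with $m=\lceil4\Lambda\rceil+2$.

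Suppose that $M$ steep pairs have disjoint separator sets. At least $m^{2^d}$ of them share the set $\{i:v_i<u_i\}$. Every sequence of $s^2$ reals has a monotone subsequence of length $s$ [9]. Applying this to $v_i$ in each mode gives pairs $(v^j,u^j)$, $j\in[m]$, and a division of $A$ into two possibly empty groups, denoted $+$ and $-$, such that
$$u^j_+\le v^{j+1}_+,\qquad u^{j+1}_-\le v^j_-.$$

Let $C_\pm$ be the chain $\{v^j_\pm,u^j_\pm:1<j<m\}$. If $x$ and $x'$ are among the points $v^j,u^j$ with $1<j<m$, then
$$(x_+,x'_-)=(x\wedge v^m)\vee(x'\wedge v^1)\in L_A.$$
Thus $C_+\times C_-\subseteq L_A$. For $s\in C_+$, put
$$\Gamma(s)=f_1(s,\max C_-)-f_0(s,\min C_-)\in[-\Lambda,\Lambda].$$
For $s\le s'$ in $C_+$ and $t\in C_-$, supermodularity gives
$$0\le G(s',t)-G(s,t)\le\Gamma(s')-\Gamma(s).$$
So $\Gamma$ is non-decreasing, and telescoping yields
$$\sum_{1<j<m}\big[G(u^j_+,v^j_-)-G(v^j_+,v^j_-)\big]\le2\Lambda.$$
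Exchanging the two groups bounds the sum of $G(u^j_+,u^j_-)-G(u^j_+,v^j_-)$ by $2\Lambda$ as well. Steepness now gives $m-2<4\Lambda$, a contradiction.

Hence a grid with $\lesssim1$ cells makes $D$ tame cell by cell. Together with the first part, we have a recursive partition into tame boxes of total length $\lesssim\operatorname{len}(\Omega)$. Lemma 3 makes it dyadic. ∎

### A.6 Proof of Proposition 5

**Lemma 4.** *Let $\alpha$ be an MTP₂ distribution of order $k$, and let $f$ be non-decreasing on its support. Consider a grid in which every interval is a single point or has marginal probability at most $1/K$. Then*
$$\sum_{c:\,\alpha(c)>0}\alpha(c)\big(f(\overline c)-f(\underline c)\big)\le\frac kK(\max f-\min f).$$

*Proof.* Integrate over the level sets of $f$, extending each to an upward closed subset $U$ of the box. It suffices to show that the cells with top corner in $U$ and bottom corner outside $U$ have total mass at most $k/K$.

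Let $z^i(c)$ be the corner of $c$ that is maximal in modes $1,\dots,i$ and minimal in the others. Every cell in question belongs to some set
$$E_i=\{c:z^{i-1}(c)\notin U,\ z^i(c)\in U\}.$$
For $c\in E_i$, the side $c_i$ is not a single point. Moreover, if $x\le x'$ lie in cells $c,c'\in E_i$, then $c_i=c_i'$. Otherwise we would have $z^{i-1}(c')\ge z^i(c)\in U$.

Couple the laws $\alpha(\cdot\mid x_i=s)$ by points $X^s$ that are non-decreasing in $s$. To construct the coupling, generate the other coordinates one at a time by conditional quantile functions, using common uniform variables. Since marginals are MTP₂, each conditional law increases with the preceding coordinates in likelihood-ratio order, and hence in stochastic order.

For each outcome of the coupling, all $s$ for which the cell of $X^s$ lies in $E_i$ belong to one interval of probability at most $1/K$. Averaging gives $\alpha(E_i)\le1/K$. ∎

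We now prove the proposition, assuming $r_D\ne0$. For a box $c\subseteq D$ meeting the support, define the product tensor
$$\rho^c(a,b)=r(a,\underline c_B)\,r(\underline c_A,b)/r(\underline c)$$
on $c$. It has the same support as $r_c$, and $\rho^c\le r_c\le e^{\theta(c)}\rho^c$. Hence $\|r_c-\rho^c\|\le\theta(c)|r_c|$. Since $\mathrm{MF}_A(\rho^c)=\rho^c$, Lemma 1 gives
$$\|r_c-\mathrm{MF}_A(r_c)\|\le4\,\theta(c)\,|r_c|.\tag{5}$$

Write $\rho^D=|\rho^D|\,\alpha\otimes\beta$, where $\alpha$ and $\beta$ are MTP₂ distributions. Tameness gives
$$|r_c|\le e\,|r_D|\,\alpha(c_A)\,\beta(c_B).\tag{6}$$
Starting from the given grid, keep halving intervals that have more than one point and marginal probability greater than $1/K$ under $\alpha\otimes\beta$. In each mode, at most $K$ intervals of each length are halved. This leaves at most $J+K\log_2n\le J\ell$ intervals per mode.

For fixed $c_B$, apply Lemma 4 to $\alpha$ and the function $a\mapsto h(a,\overline c_B)-h(a,\underline c_B)$. We get
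$$\sum_{c_A}\alpha(c_A)\,\theta(c)\le\frac{|A|}K\,\theta(\underline D_A,\overline D_A;\underline c_B,\overline c_B).$$
Next apply it to $\beta$ and $b\mapsto h(\overline D_A,b)-h(\underline D_A,b)$. This gives
$$\sum_c\alpha(c_A)\beta(c_B)\,\theta(c)\le\frac{|A||B|}{K^2}\,\theta(D)\le\frac{d^2}{4K^2},$$
where the sums omit cells of mass zero. Combining this with (5) and (6) completes the proof. ∎

### A.7 Proof of Proposition 6

For $k=1$, the sum equals $\lambda\operatorname{len}(\Omega)$. For $k\ge2$, take the tame partition of Proposition 4. On each of its boxes $D$, refine the restriction of $\mathcal G$ to the grid $\mathcal G_D$ of Proposition 5.

Restricting a dyadic partition to a dyadic box gives a dyadic partition. The cells of the grids $\mathcal G_D$ therefore form a dyadic partition of each cell of $\mathcal G$. By Definition 1,
$$\sum_{c\in\mathcal G}\Phi(r_c)\le\sum_D\sum_{c\in\mathcal G_D}\Big[\|r_c-\mathrm{MF}_A(r_c)\|+\Phi(r_c^A)+\Phi(r_c^B)\Big],$$
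where $(A,B)$ is the bipartition of $D$. The first terms total at most $3d^2|r|/K^2$.

Fix $D$ and $c_B$. As $c_A$ varies, the tensors $r_c^A$ are the restrictions of the single tensor $s=r^A_{D_A\times c_B}\in\mathcal M$ to the cells of a dyadic grid. By induction on the order,
$$\sum_{c_A}\Phi(r_c^A)\lesssim|s|/K^2+\lambda\operatorname{len}(D)\,(J\ell)^{|A|-1}.$$
There are at most $(J\ell)^{|B|}$ choices of $c_B$, and the corresponding masses $|s|$ sum to $|r_D|$. Thus
$$\sum_{c\in\mathcal G_D}\Phi(r_c^A)\lesssim|r_D|/K^2+\lambda\operatorname{len}(D)\,J^{k-1}.$$
The same bound holds for $B$. Sum over $D$ using Proposition 4. ∎

### A.8 Proof of Theorem 1

If $N<n$, then $\varepsilon_{n,N}=1$ and the bound is trivial. If $N>n^{d+4}$, then $\varepsilon_{n,N}=(n^d/N)^{1/2}\ge\mathbb E\|\hat p-p\|$. Otherwise put $K=(N/n)^{1/(d+3)}$, so that $\eta=\varepsilon_{n,N}=K^{-2}$ and $\lambda=K^2/N$.

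Let $r^*$ be any MTP₂ distribution and let $H=\{x:r^*(x)\ge n^{-d}N^{-2}\}$. Let $r$ equal $r^*$ on $\langle H\rangle$ and zero elsewhere. Then $\|r-r^*\|\le N^{-2}$, and $r\in\mathcal M$ by Lemma 2(b). Proposition 6, with the trivial grid and $J=K$, gives
$$\Phi(r)\lesssim K^{-2}+nK^{d+1}/N=2K^{-2}.$$
Now apply Proposition 3 and the triangle inequality, note that $a_d+1\le9^d$, and take the infimum over $r^*$. Proposition 1 gives the running time. ∎

### A.9 Proof of Proposition 7

The minimax risk is non-increasing in $N$, so assume $N\ge n$. Put $K=(N/n)^{1/(d+3)}$, and let $m$ be the largest even integer at most $\min\{n,2K\}$. Place $\lfloor n/m\rfloor$ disjoint cubes of side $m$ along the diagonal of $[n]^d$. Their union has $2M$ points, where $M\ge nm^{d-1}/4$.

On each cube, in local coordinates $y\in[m]^d$, let
$$p_0(y)\propto\exp\big((y_1+\dots+y_d)^2/(2m^2)\big),$$
and let $p_0=0$ elsewhere. The least positive entry $\mu$ of $p_0$ satisfies $e^{-d^2/2}/(2M)\le\mu\le1/(2M)$. Put
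$$\gamma=\min\big\{1/(8m^2),\ \sqrt{M/N}/4\big\}.$$
Group the support into $M$ pairs. For $\sigma\in\{\pm1\}^M$, obtain $p_\sigma$ by adding $\sigma_j\gamma\mu$ to the first point of pair $j$ and subtracting it from the second.

Inside a cube, every adjacent mixed second difference of $\log p_0$ equals $m^{-2}$. The perturbation changes it by at most $8\gamma\le m^{-2}$, so $\log p_\sigma$ is supermodular there. Points in different cubes are comparable. Hence every $p_\sigma$ is MTP₂.

Distributions differing in one sign have Kullback–Leibler divergence at most their $\chi^2$ divergence, which is at most $16\gamma^2\mu\le1/(2N)$. By Pinsker's inequality, their $N$-fold products are within total variation distance $1/2$. The two distributions differ by $4\gamma\mu$ in $\ell_1$ on the pair concerned. For uniform $\sigma$, any estimator therefore has expected error at least $\gamma\mu$ on each pair, and at least $e^{-d^2/2}\gamma/2$ in total.

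Finally, $m\le2K$ and $m\ge\min\{n/2,K\}$. Thus $\gamma$ is at least a constant depending on $d$ times $\min\{K^{-2},(n^d/N)^{1/2}\}$. ∎

### A.10 Proof of Corollary 1

Let $L$ be the sublattice generated by batch 1. By Lemma 2(a), at most $d^2n$ of any $N+1$ points lie outside the sublattice generated by the others. Exchangeability gives $\mathbb E\,p(L^c)\le d^2n/N$. With probability at least $1-1/N$, every point of the batch has probability at least $n^{-d}N^{-2}$. On this event, $p\ge e^{-\Lambda}$ on $L$ by Lemma 2(b).

Given $q$ from Theorem 1, minimize
$$F(h)=\sum_{x\in L}\Big[q(x)\big(\log q(x)-h(x)\big)_++\big(e^{h(x)}-q(x)\big)_+\Big]$$
over supermodular $h:L\to[-\Lambda,0]$, with the first term zero where $q(x)=0$. This is a convex problem with at most $n^d$ variables and $O(n^{2d})$ linear constraints. The ellipsoid method finds a solution $\tilde h$ within $1/N$ of the optimum in polynomial time.

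For $t\ge0$ we have $1-e^{-t}\le t\le(1+t)(1-e^{-t})$. Each summand of $F$ thus lies between $|e^{h(x)}-q(x)|$ and $1+\Lambda$ times that value. On the event above, $\log p$ is feasible. Extending $e^{\tilde h}$ by zero, we obtain
$$\|e^{\tilde h}-p\|\le(2+\Lambda)\|q-p\|+p(L^c)+1/N.$$
Let $\tilde q$ be the normalization of $e^{\tilde h}$. It is MTP₂, and normalizing at most doubles the error. The error never exceeds two, and $\min\{1,n/N\}\le\varepsilon_{n,N}$. Taking expectations completes the proof. ∎

## B Theoretical Remarks

**Piecewise product distributions.** Suppose that a distribution $r$ is an outer product of $d$ vectors on each box of an unknown recursive partition of total length at most $s$. Lemma 3 gives $\Phi(r)\le\lambda(2\ell)^ds$. With $\eta=\sqrt{s/N}$, Propositions 1 and 3 show that MTA achieves expected error
$$9^d\|p-r\|+\tilde O\big(\sqrt{s/N}\big)$$
in expected time $\tilde O(N)$. This requires no total positivity.
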